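\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathrm{T}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\KF}{\mathcal{K}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\bar{\Pi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\im}{Im}

\title{Learning node embeddings via summary graphs:\\ the sharp approximation error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node embeddings of a large graph can be computed on a small summary graph and then restored. Zhou, Liu, Koutra, Shen and Cheng analyzed this approach through a $\tau$-step kernel matrix shared by DeepWalk, LINE and GCN. Up to a degree factor, they bounded its error by $\tau\eps$, where $\eps$ is the Frobenius error of the normalized adjacency matrix.

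We determine the worst-case kernel error. Our upper and lower bounds differ by $4\eps$ for every $\tau$ and $\eps$, and we give a formula that is asymptotically exact as $\tau\to\infty$, uniformly in $\eps$. In particular, the factor $\tau$ can be replaced by $\frac12\sqrt{\tau+3}$, the best possible factor is $\kappa\sqrt{\tau}+O(1)$ with $\kappa=0.4512\ldots$, and the error is $O(\eps)$ as long as $\tau\le1/\eps$. We also obtain square-root bounds, of optimal order, in the window size of DeepWalk and in the depth of a ReLU GCN.
\end{abstract}

\section{Introduction}
Embedding methods such as DeepWalk~\cite{deepwalk}, LINE~\cite{line} and GCN~\cite{gcn} are expensive on large graphs. A common remedy is to merge nodes into supernodes, embed the resulting summary graph, and map the embeddings back~\cite{harp,mile,graphzoom}.

Zhou et al.~\cite{zhou22} explained why this works. Their main result says that the kernel matrix $\KF_\tau(\MG)$ of the original graph is approximated by the restored kernel matrix $R\,\KF_\tau(\MG_s)R^\T$ of the summary graph, with error
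\begin{equation}\label{eq:old}
\|\KF_\tau(\MG)-R\,\KF_\tau(\MG_s)R^\T\|_F\le\omega\,\tau\,\eps .
\end{equation}
Here $\tau$ is the number of propagation steps, $\eps$ is the error of the normalized adjacency matrix, and $\omega=\max_i d_i^{1-2c}$ depends on the degrees and on the kernel parameter $c$.\footnote{Theorem~2 of~\cite{zhou22} prints the prefactor $d_{\min}^{-1-2c}$. Its argument gives $\omega$, and this correction is needed: on a $d$-regular graph with $\tau=1$, the left side of~\eqref{eq:old} equals $d^{1-2c}\eps$.}

The bound~\eqref{eq:old} treats summarization as an arbitrary perturbation, whose errors may add up at every step. But summarization is an \textbf{orthogonal compression}, and the errors of a compression accumulate much more slowly.

In this work, we find the true rate. Let $\WC_\tau(\eps)$ be the supremum of the kernel error, divided by $\omega$, over all graphs and summaries with one-step error at most $\eps$. We prove that
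\[
\Phi(\tau\eps^2/2)\le\WC_\tau(\eps)\le\Phi(\tau\eps^2/2)+4\eps,
\qquad
\WC_\tau(\eps)=\bigl(1+O(\tau^{-1/3})\bigr)\sqrt{\eps^2+\Phi(\tau\eps^2/2)^2},
\]
where $\Phi(z)^2$ is the supremum of $\sum_i(1-e^{-x_i})^2$ over all ways to split $z$ into nonnegative parts $x_i$. The upper bounds need no assumption on the spectrum or on the partition. The lower bounds hold on connected, simple, regular graphs. The main step is the matrix inequality $\|e^{-L}-e^{-L-V}\|_F\le\|I-e^{-V}\|_F$ for positive semidefinite $L$ and $V$. Table~\ref{tab:summary} lists the consequences.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:analysis} proves the kernel bounds, shows that they are sharp, and treats the three embedding methods. Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Factor by which the one-step error is amplified, with degree and weight normalizations omitted. Here $\kappa=0.4512\ldots$.}\label{tab:summary}
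\begin{tabular}{lccc}
\toprule
\textbf{Method} & \textbf{Telescoping bound} & \textbf{This paper} & \textbf{Lower bound}\\
\midrule
Kernel matrix, $\tau$ steps & $\tau$ & $\min\{\frac12\sqrt{\tau+3},\ \kappa\sqrt\tau+4\}$ & $\kappa\sqrt\tau$\\
DeepWalk, window $T$ & $(T+1)/2$ & $\sqrt{(T+7)/8}$ & $\Omega(\sqrt T)$\\
GCN, $K$ layers & $K$ & $\sqrt K$ & $\sqrt K/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
\textbf{Embedding learning by summarization.}
HARP~\cite{harp}, MILE~\cite{mile} and GraphZoom~\cite{graphzoom} embed a coarsened graph and refine the result. The closest work to ours is~\cite{zhou22}, from which we take the kernel matrix, the restoration matrix and the error measure $\eps$. That analysis was later developed into summarization algorithms~\cite{gelsumm,hcsumm}. We know of no earlier improvement of the order $\tau$ in~\eqref{eq:old} for general graphs.

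\medskip\noindent
\textbf{Coarsening with guarantees.}
Loukas~\cite{loukas} introduced restricted spectral approximation, and Huang et al.~\cite{huang} analyzed APPNP on coarsened graphs. Joly and Keriven~\cite{joly} bound the message-passing error for signals in a preserved subspace; see~\cite{core} for a recent extension. Their multilayer bound adds one term per layer, and its hypothesis on the activation is verified only for linear networks. These results use other measures of coarsening quality and are not directly comparable with ours.

\medskip\noindent
\textbf{Lumped Markov chains.}
The random walk on a summary graph is a lumped chain. Hoffmann and Salamon~\cite{hoffmann} and Andrieux~\cite{andrieux} bound its $\tau$-step error, in an operator norm, by $\tau\lambda^{\tau-1}$ times the one-step error, where $\lambda$ is the second singular value. Michel and Siegle~\cite{michel} give $\ell_1$ bounds. Sarich, No\'e and Sch\"utte~\cite{sarich} give bounds in terms of the projection error of the dominant eigenvectors. The idea that slow modes are perturbed only to second order is already present in that line of work. We need no separation between slow and fast modes.

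\medskip\noindent
\textbf{Matrix inequalities.}
We use the Golden--Thompson inequality and the argument of Powers and St{\o}rmer~\cite{powers}. Lemmas~\ref{lem:angle} and~\ref{lem:exp} were suggested by Stahl's proof of the BMV conjecture~\cite{stahl} and by Hein\"avaara's representation of trace functions through eigenvalues of matrix pencils~\cite{heinavaara}. Formula~\eqref{eq:laplace} is an integrated form of such a representation. We prove it directly, by the method used for Krein's spectral shift function~\cite{krein}. The orthogonality argument for GCN is of the kind used in Sen's noncommutative union bound~\cite{sen}.

\section{Preliminary}\label{sec:prelim}
Graphs are undirected, with nonnegative weights and positive degrees $d_i$. Loops are allowed. We write $\|\cdot\|_2$ for the spectral norm, $\langle X,Y\rangle=\tr X^\T Y$, and $\preceq$ for the semidefinite order. For symmetric $X$, we write $X=X_+-X_-$ and $|X|=X_++X_-$ for its spectral positive and negative parts, and $n_+(X)$ for its number of positive eigenvalues. Table~\ref{tab:symbols} collects the other symbols.

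\begin{table}[ht]
\small\centering
\caption{Notation.}\label{tab:symbols}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Definition}\\
\midrule
$\MG,\MG_s,\MG_r$ & Original, summary and reconstructed graph\\
$A,A_s,A_r$ and $N,N_s,N_r$ & Their adjacency and normalized adjacency matrices\\
$D,D_s$ & Degree matrices of $\MG$ and $\MG_s$\\
$P,Q,R$ & Membership, reconstruction and restoration matrix\\
$\Pi,\Pc$ & Projection defined by the partition, and $I-\Pi$\\
$\eps,\ e_\tau$ & $\|N-N_r\|_F$ and $\|N^\tau-N_r^\tau\|_F$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Graph Embedding}
\subsubsection{DeepWalk and LINE}
We use the matrix form of DeepWalk due to Qiu et al.~\cite{netmf}. With window size $T$ and $b$ negative samples, the embeddings are obtained by factorizing
\begin{equation}\label{eq:dw}
M=\log_+\Bigl(\frac{\vol(\MG)}{bT}\sum_{\tau=1}^T(D^{-1}A)^\tau D^{-1}\Bigr),
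\qquad \vol(\MG)=\sum_i d_i .
\end{equation}
Here $\log_+x=\log\max\{x,1\}$ acts entrywise. This is the truncation used in~\cite{netmf} to keep the entries finite. LINE is the case $T=1$.

\subsubsection{GCN}
Let $\tilde A=A+I$, with degree matrix $\tilde D$. A $K$-layer GCN starts from features $E^{(0)}=X$ and computes
\[
E^{(k+1)}=\sigma\bigl(\tilde D^{-1/2}\tilde A\tilde D^{-1/2}E^{(k)}W^{(k)}\bigr),\qquad\sigma(x)=\max\{x,0\}.
\]

\subsection{Graph Summarization}
Partition the $n$ nodes into $n_s$ supernodes, and let $P\in\{0,1\}^{n_s\times n}$ be the membership matrix. The summary graph has $A_s=PAP^\T$ and $D_s=PDP^\T$. Its configuration-based reconstruction~\cite{zhou22} is $A_r=QA_sQ^\T$ with $Q=DP^\T D_s^{-1}$. The graph $\MG_r$ has the same degrees and the same summary as $\MG$.

The matrix $U=D^{1/2}P^\T D_s^{-1/2}$ has orthonormal columns, so $\Pi=UU^\T$ is an orthogonal projection. The matrix $N=D^{-1/2}AD^{-1/2}$ is symmetric with $\|N\|_2\le1$. Substitution gives
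\begin{equation}\label{eq:compress}
N_s=D_s^{-1/2}A_sD_s^{-1/2}=U^\T NU,\qquad N_r=D^{-1/2}A_rD^{-1/2}=UN_sU^\T=\Pi N\Pi .
\end{equation}

\subsection{Matrix Functions}
We use three standard facts about real symmetric matrices $X,Y$; see~\cite{bhatia}. First, $0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$. Second, the Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$. Third, if $Xu_i=\lambda_iu_i$ and $Yv_j=\mu_jv_j$, then
\begin{equation}\label{eq:entries}
u_i^\T\bigl(f(X)-f(Y)\bigr)v_j=\bigl(f(\lambda_i)-f(\mu_j)\bigr)\,u_i^\T v_j .
\end{equation}
Hence $\|f(X)-f(Y)\|_F\le\|X-Y\|_F$ if $f$ is $1$-Lipschitz on an interval containing both spectra.

\section{Theoretical analysis}\label{sec:analysis}
We first bound the error of the restored kernel matrix, then construct graphs that match the bounds, and finally turn to the embeddings.

\subsection{Approximating kernel matrices}
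\begin{definition}[Kernel and restoration matrices~\cite{zhou22}]
For $0\le c\le1$ and an integer $\tau\ge1$,
\[
\KF_\tau(\MG)=(D^{-c}AD^{c-1})^\tau D^{1-2c}=D^{1/2-c}N^\tau D^{1/2-c},\qquad R=D^{1-c}P^\T D_s^{c-1}.
\]
DeepWalk and LINE use $c=1$, and GCN uses $c=\frac12$.
\end{definition}

Since $RD_s^{1/2-c}=D^{1/2-c}U$, Eq.~\eqref{eq:compress} gives $R\,\KF_\tau(\MG_s)R^\T=\KF_\tau(\MG_r)$, which is the identity in~\cite[Theorem~1]{zhou22}. Therefore
\begin{equation}\label{eq:reduce}
\|\KF_\tau(\MG)-R\,\KF_\tau(\MG_s)R^\T\|_F=\|D^{1/2-c}(N^\tau-N_r^\tau)D^{1/2-c}\|_F\le\omega\,e_\tau ,
\end{equation}
with equality on regular graphs.

\begin{definition}[Error profile]
Let $\psi(x)=(1-e^{-x})^2$. For $z\ge0$, put
\[
\Phi(z)=\sup\Bigl\{\Bigl(\sum_{i=1}^k\psi(x_i)\Bigr)^{1/2}:\ k\ge1,\ x_i\ge0,\ \sum_{i=1}^kx_i=z\Bigr\}.
\]
Let $z_*=1.2564\ldots$ be the positive root of $e^z=1+2z$, and let $\kappa=\sqrt{\psi(z_*)/(2z_*)}=0.4512\ldots$.
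\end{definition}

The function $\Phi$ is nondecreasing. The derivative of $\psi(x)/x$ has the sign of $1+2x-e^x$, so this ratio increases up to $z_*$ and decreases afterwards. It follows that
\begin{equation}\label{eq:phi1}
\Phi(z)=1-e^{-z}\quad(z\le z_*),\qquad\Phi(z)=\kappa\sqrt{2z}\quad(z=z_*,2z_*,3z_*,\dots),
\end{equation}
and that for all $z$,
\begin{equation}\label{eq:phi2}
0.4\min\{z,\sqrt z\}\le\Phi(z)\le\min\{z,\kappa\sqrt{2z}\}.
\end{equation}
For the lower bound in~\eqref{eq:phi2}, use one part if $z\le1$ and $\lfloor z\rfloor$ equal parts otherwise.

\begin{theorem}\label{thm:upper}
For every graph, every partition and every $\tau\ge1$, the kernel error is at most $\omega e_\tau$, where $e_\tau$ satisfies all three of the following bounds:
\begin{align}
e_\tau&\le\Phi(\tau\eps^2/2)+4\eps,\label{eq:A}\\
e_\tau&\le\tfrac12\sqrt{\tau+3}\;\eps,\label{eq:B}\\
e_\tau&\le\sqrt{(\eps+\eps^2)^2+(\tau\eps^2/2)^2}.\label{eq:C}
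\end{align}
These bounds hold for any symmetric $N$ with $\|N\|_2\le1$ and any orthogonal projection $\Pi$, with $N_r=\Pi N\Pi$.
\end{theorem}

Throughout the proof we write
\[
B=\Pi N\Pi,\qquad C=\Pc N\Pi,\qquad\alpha=\|N\Pc\|_F=\|\Pc N\|_F,\qquad\beta=\|C\|_F\le\alpha .
\]
We have $(N-B)\Pi=C$, $(N-B)\Pc=N\Pc$ and $\langle N,B\rangle=\|B\|_F^2$. Thus
\begin{equation}\label{eq:pyth}
\eps^2=\alpha^2+\beta^2=\tr N^2-\tr B^2 .
\end{equation}
The proof of~\eqref{eq:A} needs three lemmas. The first replaces $B^2$ by a matrix that lies below $N^2$, at a cost independent of the number of steps. The other two control a semidefinite perturbation.

\begin{lemma}\label{lem:rotate}
There is a symmetric matrix $Y$ with $0\preceq Y\preceq N^2$ and $\tr(N^2-Y)=\eps^2$ such that $\|Y^m-B^{2m}\|_F\le2\eps$ for all $m\ge1$.
\end{lemma}
\begin{proof}
Let $H=(\Pi N^2\Pi)^{1/2}$. Since $N\Pi=B+C$ and $BC=0$, we have $H^2=B^2+C^\T C$. Hence $H\succeq|B|$ and $\ker H\subseteq\ker B$. In particular $\tr(H|B|)\ge\tr B^2$, so
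\[
\bigl\|H-|B|\bigr\|_F^2\le\tr H^2-\tr B^2=\beta^2 .
\]
Put $J=H^\dagger|B|$, where $H^\dagger$ is the pseudoinverse. Then $HJ=|B|$ and $JJ^\T=H^\dagger B^2H^\dagger\preceq I$. Thus $\|J\|_2=\|BH^\dagger\|_2\le1$.

Define $Z=N\Pi J$ and $Y=ZZ^\T$. Then $Y\preceq N\Pi N\preceq N^2$ and $Z^\T Z=J^\T H^2J=B^2$. So $\|Z\|_2\le1$, and $\tr(N^2-Y)=\eps^2$ by~\eqref{eq:pyth}. Since $BH^\dagger H=B$,
\[
Z-B=BH^\dagger(|B|-H)+CJ .
\]
The two terms have orthogonal column spaces, and each has Frobenius norm at most $\beta$. Hence $\|Z-B\|_F^2\le2\beta^2\le\eps^2$. Finally, $Y^m=ZB^{2m-2}Z^\T$, so
\[
Y^m-B^{2m}=(Z-B)B^{2m-2}Z^\T+B^{2m-1}(Z-B)^\T
\]
has Frobenius norm at most $2\eps$.
\end{proof}

For invertible symmetric $n\times n$ matrices $X,Y$, define
\[
\theta(X,Y)=\frac1\pi\sum_{j=1}^n\bigl|\arg\lambda_j(XY^{-1})\bigr| ,
\]
where $\arg\in(-\pi,\pi]$ and eigenvalues are counted with algebraic multiplicity. This function is continuous, takes values in $[0,n]$, and does not change when $Y$ is multiplied by a positive number.

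\begin{lemma}\label{lem:angle}
\textup{(i)} $\theta(X,Y)\ge|n_+(X)-n_+(Y)|$, with equality if $Y\succ0$ or $X\prec0$.

\textup{(ii)} If $H_0,H_1$ are symmetric and $H_1-H_0$ is invertible, then
\[
\int_{\mathbb R}\theta(H_1-rI,\,H_0-rI)\,dr=\tr|H_1-H_0| .
\]
\end{lemma}
\begin{proof}
(i) As $a$ runs from $0$ to $\infty$, the number $n_+(X+aY)$ moves from $n_+(X)$ to $n_+(Y)$. It changes only across the finitely many $a$ at which $X+aY$ is singular, and there by at most $\dim\ker(X+aY)$. This dimension is at most the multiplicity of $-a$ as an eigenvalue of $XY^{-1}$. Each negative eigenvalue contributes $1$ to $\theta$, which proves the inequality.

If $Y\succ0$, then $XY^{-1}$ is similar to $Y^{-1/2}XY^{-1/2}$, so $\theta=n-n_+(X)$ by Sylvester's law of inertia. If $X\prec0$, it is similar to $-|X|^{1/2}Y^{-1}|X|^{1/2}$, so $\theta=n_+(Y)$.

(ii) Let $S=H_1-H_0$. For $\im\zeta>0$, let $\nu_1,\dots,\nu_n$ be the eigenvalues of $S(H_0-\zeta I)^{-1}$. They are nonzero. None is real, since a real $\nu_j$ would make $\zeta$ an eigenvalue of the symmetric matrix $H_0-S/\nu_j$. With the principal logarithm, put
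\[
F(\zeta)=\sum_{\im\nu_j>0}\Log(1+\nu_j)-\sum_{\im\nu_j<0}\Log(1+\nu_j).
\]
Locally in $\zeta$, each sum is the integral of $\Log(1+\nu)$ against the logarithmic derivative of the characteristic polynomial, over a fixed contour in an open half-plane. So $F$ is holomorphic, and $\im F=\sum_j|\arg(1+\nu_j)|$ is bounded and harmonic.

The numbers $1+\nu_j$ are the eigenvalues of $(H_1-\zeta I)(H_0-\zeta I)^{-1}$. Thus $\im F$ has boundary value $\pi\theta(H_1-rI,H_0-rI)$ at all but finitely many real $r$. A bounded harmonic function on the half-plane is the Poisson integral of its boundary values, so
\[
y\,\im F(iy)=\int_{\mathbb R}\frac{y^2}{r^2+y^2}\,\theta(H_1-rI,H_0-rI)\,dr\qquad(y>0).
\]
Let $y\to\infty$. The right side tends to the desired integral by monotone convergence. On the left, $yS(H_0-iyI)^{-1}\to iS$. So, suitably ordered, $y\nu_j\to i\lambda_j(S)$ and $y|\arg(1+\nu_j)|\to|\lambda_j(S)|$. The limit is $\tr|S|$.
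\end{proof}

\begin{lemma}\label{lem:exp}
If $L,V\succeq0$, then $\|e^{-L}-e^{-L-V}\|_F\le\|I-e^{-V}\|_F\le\Phi(\tr V)$.
\end{lemma}
\begin{proof}
The second inequality is the definition of $\Phi$, applied to the eigenvalues of $V$. For the first, let $g(a)=\tr e^{-2L-aV}$. Expanding the square and using Golden--Thompson gives
\begin{equation}\label{eq:gt}
\|e^{-L}-e^{-L-V}\|_F^2\le g(0)-2g(1)+g(2).
\end{equation}
For real $s$ outside the spectrum of $2L$ and $t>0$ outside the spectrum of $V$, define
\[
\eta(s,t)=\tfrac12\bigl[n_+(sI-2L)+n_+(V-tI)-\theta(sI-2L,\,V-tI)\bigr].
\]
This function is bounded. By Lemma~\ref{lem:angle}(i), $\eta(s,t)\le n_+(V-tI)$, and $\eta(s,t)=0$ for $s<0$. We claim that for every $a>0$,
\begin{equation}\label{eq:laplace}
g(0)-g(a)=\int_0^\infty\!\!\int_0^\infty a\,e^{-s-at}\,\eta(s,t)\,ds\,dt .
\end{equation}

Fix a real $u$ outside the spectrum of $2L+aV$, and set $H_1=uI-2L$ and $H_0=aV$. For $r>0$,
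\[
2\eta(u-r,r/a)=n_+(H_1-rI)+n_+(H_0-rI)-\theta(H_1-rI,H_0-rI).
\]
Over $r>0$, the first two terms integrate to $\tr(H_1)_+$ and $\tr H_0$. For $r<0$ we have $H_0-rI\succ0$, so $\theta=n-n_+(H_1-rI)$, whose integral over $r<0$ is $\tr(H_1)_-$. By Lemma~\ref{lem:angle}(ii), the integral of $\theta$ over $r>0$ is therefore $\tr|H_1-H_0|-\tr(H_1)_-$. Hence
\begin{align*}
\int_0^\infty\eta(u-r,r/a)\,dr&=\tfrac12\bigl(\tr|H_1|+\tr H_0-\tr|H_1-H_0|\bigr)\\
&=\tr(uI-2L)_+-\tr(uI-2L-aV)_+ .
\end{align*}
Multiply by $e^{-u}$ and integrate over $u\in\mathbb R$. Since $\int e^{-u}(u-x)_+\,du=e^{-x}$, the right side becomes $g(0)-g(a)$. On the left, substitute $s=u-r$ and $t=r/a$. The integral converges absolutely because $\eta$ is bounded and vanishes for $s<0$. This proves~\eqref{eq:laplace}.

Now use~\eqref{eq:laplace} with $a=1$ and $a=2$. Since $2e^{-t}-2e^{-2t}=\psi'(t)\ge0$,
\[
g(0)-2g(1)+g(2)=\int_0^\infty\!\!\int_0^\infty e^{-s}\psi'(t)\,\eta(s,t)\,ds\,dt\le\int_0^\infty\psi'(t)\,n_+(V-tI)\,dt=\tr\psi(V).
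\]
The last expression is $\|I-e^{-V}\|_F^2$, and~\eqref{eq:gt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The reduction to $e_\tau$ is~\eqref{eq:reduce}. Since $e_1=\eps$, we may assume $\tau\ge2$.

\emph{Bound~\eqref{eq:A}.} First let $\tau=2m$, and take $Y$ from Lemma~\ref{lem:rotate}. Lemma~\ref{lem:exp} with $L=m(I-N^2)$ and $V=m(N^2-Y)$ gives
\[
\|e^{-m(I-N^2)}-e^{-m(I-Y)}\|_F\le\Phi(m\eps^2).
\]
The function $f(x)=x^m-e^{-m(1-x)}$ is $1$-Lipschitz on $[0,1]$. Indeed, with $y=1-x$ we have $f'(x)=m\bigl((1-y)^{m-1}-e^{-my}\bigr)$. On one hand, $f'(x)\le me^{-(m-1)y}(1-e^{-y})$, which is a binomial probability and so at most $1$. On the other hand, $e^y(1-y)\ge1-y^2$ gives
\[
(1-y)^{m-1}\ge(1-y)^m\ge e^{-my}(1-my^2),
\]
so $f'(x)\ge-(my)^2e^{-my}\ge-1$.

Since $0\preceq N^2-Y\preceq I$, it follows that
\[
\|f(N^2)-f(Y)\|_F\le\|N^2-Y\|_F\le\sqrt{\tr(N^2-Y)}=\eps .
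\]
Thus $\|N^{2m}-Y^m\|_F\le\Phi(m\eps^2)+\eps$, and Lemma~\ref{lem:rotate} gives $e_{2m}\le\Phi(m\eps^2)+3\eps$. For odd exponents,
\[
N^{2m+1}-B^{2m+1}=N(N^{2m}-B^{2m})+(N-B)B^{2m}
\]
gives $e_{2m+1}\le e_{2m}+\eps$. As $\Phi$ is nondecreasing, this proves~\eqref{eq:A}.

\emph{Bound~\eqref{eq:B}.} Let $h=\tau^2/(2\tau-1)$. Cauchy--Schwarz applied to $\int_y^x\tau t^{\tau-1}dt$ gives the Stroock--Varopoulos type inequality
\[
(x^\tau-y^\tau)^2\le h\,(x-y)(x^{2\tau-1}-y^{2\tau-1})\qquad(x,y\in\mathbb R).
\]
Apply~\eqref{eq:entries} with an orthonormal eigenbasis $u_i$ of $N$ and an orthonormal basis $v_j$ of the range of $\Pi$ consisting of eigenvectors of $B$. Summing over $i$ and $j$ yields
\[
\|(N^\tau-B^\tau)\Pi\|_F^2\le h\,\bigl\langle(N-B)\Pi,\,(N^{2\tau-1}-B^{2\tau-1})\Pi\bigr\rangle=h\,\langle C,\Pc N^{2\tau-1}\rangle .
\]
Write $N^{2\tau-2}=\frac12(I+S)$ with $\|S\|_2\le1$. Then $\langle C,\Pc N\rangle=\beta^2$ and $\langle C,\Pc NS\rangle\le\alpha\beta$. Also $\|(N^\tau-B^\tau)\Pc\|_F=\|N^\tau\Pc\|_F\le\alpha$. Therefore
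\[
e_\tau^2\le\alpha^2+\tfrac h2(\beta^2+\alpha\beta).
\]
For $\tau\ge3$, use $h\le(\tau+1)/2$ and $\beta\le\alpha$ to get
\[
(\tau+3)\eps^2-4e_\tau^2\ge(\alpha-\beta)\bigl((\tau-1)\alpha-2\beta\bigr)\ge0 .
\]
For $\tau=2$ we have $h=4/3$, and $5\eps^2-4e_2^2\ge\frac13(3\alpha^2-8\alpha\beta+7\beta^2)\ge0$.

\emph{Bound~\eqref{eq:C}.} We split the error into three orthogonal blocks:
\[
e_\tau^2=\|\Pi N^\tau\Pi-B^\tau\|_F^2+\|\Pc N^\tau\Pi\|_F^2+\|N^\tau\Pc\|_F^2 .
\]
Telescoping gives $N^\tau\Pi-B^\tau=\sum_{k=0}^{\tau-1}N^kCB^{\tau-1-k}$. After multiplication by $\Pi$ on the left, the term $k=0$ vanishes. Every other term has norm at most $\alpha\beta\le\eps^2/2$, because $C=\Pc C$. So the first block has norm at most $\tau\eps^2/2$. The second block equals $CN^{\tau-1}\Pi+(\Pc N\Pc)(\Pc N^{\tau-1}\Pi)$ and has norm at most $\beta+\alpha^2$. The third has norm at most $\alpha$. Finally, $\sqrt{(\beta+\alpha^2)^2+\alpha^2}\le\eps+\eps^2$.
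\end{proof}

If the graph has a spectral gap, the bounds also decay geometrically.

\begin{corollary}\label{cor:gap}
Let $u=D^{1/2}\one/\sqrt{\vol(\MG)}$, and suppose that $\|N-uu^\T\|_2\le\lambda$ with $0<\lambda\le1$. (The choice $\lambda=1$ is always allowed.) Then
\[
e_\tau\le\lambda^{\tau-1}\eps\,\min\Bigl\{\tfrac12\sqrt{\tau+3},\ \kappa\sqrt\tau+4,\ \frac{\tau\eps}{2\lambda}+4\Bigr\}.
\]
\end{corollary}
\begin{proof}
We have $Nu=\Pi u=u$. So $N_0=N-uu^\T$ satisfies $N^k-N_r^k=N_0^k-(\Pi N_0\Pi)^k$ for all $k\ge1$. Apply~\eqref{eq:A} and~\eqref{eq:B} to $N_0/\lambda$, whose one-step error is $\eps/\lambda$, and use~\eqref{eq:phi2}.
\end{proof}

\subsection{Worst-case error analysis}
We now show that Theorem~\ref{thm:upper} describes the worst case. Fix $c$. For $\eps>0$, let
\[
\WC_\tau(\eps)=\sup\ \omega^{-1}\|\KF_\tau(\MG)-R\,\KF_\tau(\MG_s)R^\T\|_F ,
\]
where the supremum is over all graphs and partitions with $\|N-N_r\|_F\le\eps$.

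\begin{theorem}\label{thm:sharp}
For all $\tau\ge1$ and $\eps>0$,
\begin{equation}\label{eq:twosided}
\max\{\eps,\ \Phi(\tau\eps^2/2)\}\le\WC_\tau(\eps)\le\Phi(\tau\eps^2/2)+4\eps .
\end{equation}
Moreover, with an absolute implied constant,
\begin{equation}\label{eq:asym}
\WC_\tau(\eps)=\bigl(1+O(\tau^{-1/3})\bigr)\sqrt{\eps^2+\Phi(\tau\eps^2/2)^2}.
\end{equation}
Both statements remain true if the supremum is restricted to connected, simple, unweighted, regular graphs.
\end{theorem}
\begin{proof}
The upper bound in~\eqref{eq:twosided} is~\eqref{eq:A}. The lower bounds come from copies of one small example.

\emph{The two-clique block.} Take two disjoint cliques of $m$ nodes each, with loops, so that $A$ has two all-ones diagonal blocks. Form two supernodes by exchanging $qm$ nodes of one clique with $qm$ nodes of the other, where $0\le q\le\frac12$. Let $u,v,w$ be unit vectors with entries $\pm1/\sqrt{2m}$: the vector $u$ is positive, the signs of $v$ indicate the cliques, and the signs of $w$ indicate the supernodes. Put $\rho=(v^\T w)^2=(1-2q)^2$. Then
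\[
N=uu^\T+vv^\T,\qquad\Pi=uu^\T+ww^\T,\qquad N_r=uu^\T+\rho\,ww^\T .
\]
Consequently $e_1^2=1-\rho^2$, and
\begin{equation}\label{eq:block}
e_\tau^2=1-2\rho^{\tau+1}+\rho^{2\tau}=e_1^2+(\rho-\rho^\tau)^2,\qquad e_\tau\ge1-\rho^\tau\ge1-e^{-\tau e_1^2/2}.
\end{equation}
In a disjoint union of $k$ blocks with the same $m$, the squared errors add. The union is regular, so~\eqref{eq:reduce} is an equality.

\emph{Simple connected graphs.} Delete the loops. In the $j$-th clique delete one edge $a_jb_j$, and add the edges $b_ja_{j+1}$ cyclically. For $m\ge3$ the result is simple, connected and $(m-1)$-regular. The projection $\Pi$ is unchanged, and $N$ changes by $O(\sqrt{k/m})$ in Frobenius norm. For fixed $k$ and $\tau$, the changes in $e_1$ and $e_\tau$ therefore vanish as $m\to\infty$. Rational $q$ give a dense set of values of $\rho$. By approaching the constraint from inside, we may thus bound the supremum from below using any $\rho_1,\dots,\rho_k\in[0,1]$ with $\sum_i(1-\rho_i^2)\le\eps^2$.

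\emph{Lower bounds in~\eqref{eq:twosided}.} Given $x_i\ge0$ with $\sum_ix_i=\tau\eps^2/2$, choose $1-\rho_i^2=\min\{1,2x_i/\tau\}$. By~\eqref{eq:block}, block $i$ has error at least $1-e^{-x_i}$. (If $\rho_i=0$, its error is $1$.) Hence $\WC_\tau(\eps)\ge\Phi(\tau\eps^2/2)$. Taking instead $k\ge\eps^2$ blocks with $1-\rho_i^2=\eps^2/k$ gives $\WC_\tau(\eps)\ge\eps$.

\emph{Formula~\eqref{eq:asym}.} By~\eqref{eq:twosided} we may assume $\tau\ge2$. Put $z=\tau\eps^2/2$, $\gamma=\tau^{-1/3}$ and $\Lambda=\sqrt{\eps^2+\Phi(z)^2}$. If $z\ge\gamma$, then~\eqref{eq:phi2} gives
\[
\eps/\Phi(z)=O\bigl(\max\{(\tau z)^{-1/2},\tau^{-1/2}\}\bigr)=O(\gamma),
\]
and~\eqref{eq:twosided} suffices. If $z<\gamma$, then $\eps^2<2\tau^{-4/3}<1$ and $\Phi(z)=1-e^{-z}=(1+O(\gamma))z$. So~\eqref{eq:C} gives $\WC_\tau(\eps)\le(1+O(\gamma))\Lambda$. Conversely, one block with $1-\rho^2=\eps^2$ has $\rho-\rho^\tau\ge\Phi(z)-\eps^2$. By~\eqref{eq:block} its error is at least $\Lambda-\eps^2\ge(1-\eps)\Lambda$, and $\eps=O(\gamma)$.
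\end{proof}

\begin{corollary}
Up to absolute constants, $\WC_\tau(\eps)$ equals $\eps+\min\{\tau\eps^2,\sqrt\tau\,\eps\}$. The smallest number $C_\tau$ that can replace the factor $\tau$ in~\eqref{eq:old} satisfies
\[
\kappa\sqrt\tau\le C_\tau\le\min\bigl\{\kappa\sqrt\tau+4,\ \tfrac12\sqrt{\tau+3}\bigr\}.
\]
\end{corollary}
\begin{proof}
The first claim and the upper bounds follow from~\eqref{eq:twosided}, \eqref{eq:phi2} and~\eqref{eq:B}. For the lower bound on $C_\tau$, take $\eps^2=2z_*/\tau$ and use~\eqref{eq:phi1}.
\end{proof}

The example above uses a deliberately imperfect partition and the fixed restoration $R$. Neither choice is the cause of the square-root growth.

\begin{proposition}
\textup{(i)} Consider any rule that estimates $\KF_\tau(\MG)$ from $(P,D,A_s)$. Over weighted graphs and partitions with one-step error at most $\eps$, the supremum of its Frobenius error divided by $\omega$ is at least $\frac12\WC_\tau(\eps)$.

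\textup{(ii)} For every $\tau$ there is a connected regular weighted graph on which some partition into two supernodes has $\eps\le\tau^{-1/2}$, while every such partition has $e_\tau\ge1/6$.
\end{proposition}
\begin{proof}
(i) The graphs $\MG$ and $\MG_r$ give the rule the same input, and $\MG_r$ has one-step error $0$. On one of them the rule errs by at least $\frac12\|\KF_\tau(\MG)-\KF_\tau(\MG_r)\|_F$.

(ii) Let $n=4\tau$ and $p=1-1/(2\tau)$. Let $x\in\mathbb R^n$ have $2\tau-1$ entries $+1$, as many entries $-1$, and two zeros. Take $A=\one\one^\T+xx^\T$. All degrees equal $n$, and $N=uu^\T+p\,vv^\T$ with $u=\one/\sqrt n$ and $v=x/\sqrt{pn}$.

Suppose the smaller supernode $S$ has $an$ nodes. Then $\Pi=uu^\T+ww^\T$ with $w=(\one_S-a\one)/\sqrt{na(1-a)}$, and $N_r=uu^\T+p(v^\T w)^2ww^\T$. Since $a\le\frac12$,
\[
(v^\T w)^2\le\frac{\min\{a,p/2\}^2}{p\,a(1-a)}\le\frac1{2-p},
\]
with equality for $S=\{i:x_i=1\}$. That partition has $\eps^2=p^2\bigl(1-(2-p)^{-2}\bigr)\le1/\tau$ by~\eqref{eq:pyth}. Every partition has $e_\tau\ge p^\tau\bigl(1-(2-p)^{-\tau}\bigr)\ge\frac12\cdot\frac13$, by the triangle inequality and Bernoulli's inequality.
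\end{proof}

\subsection{Approximating DeepWalk / LINE}
Here $c=1$ and $R=P^\T$, so each node inherits the embedding of its supernode. Theorem~3 of~\cite{zhou22} justifies this rule without an error estimate. We give one. Let $M_s$ be the matrix~\eqref{eq:dw} of $\MG_s$, and let $\Gamma=PP^\T$ be the diagonal matrix of supernode sizes.

\begin{theorem}
For every graph and partition,
\[
\|M-RM_sR^\T\|_F\le\Delta:=\frac{\vol(\MG)}{b\,d_{\min}}\;\eps\,\min\Bigl\{\sqrt{\frac{T+7}{8}},\ 4+\frac{(T+1)\eps}{4}\Bigr\}.
\]
If $X_s,Y_s\in\mathbb R^{n_s\times k}$ minimize $\|\Gamma^{1/2}(M_s-X_sY_s^\T)\Gamma^{1/2}\|_F$, then the restored embeddings satisfy
\[
\|M-(RX_s)(RY_s)^\T\|_F\le\min_{\operatorname{rank}Z\le k}\|M-Z\|_F+2\Delta .
\]
\end{theorem}
\begin{proof}
We have $\vol(\MG_s)=\vol(\MG)$. As observed in~\cite{zhou22}, the map $Z\mapsto RZR^\T$ only copies entries, so it commutes with entrywise functions. Since $\log_+$ is $1$-Lipschitz and $\omega=1/d_{\min}$, Eq.~\eqref{eq:reduce} gives
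\[
\|M-RM_sR^\T\|_F\le\frac{\vol(\MG)}{b\,d_{\min}}\cdot\frac1T\sum_{\tau=1}^Te_\tau .
\]
The bounds $\frac12\sqrt{\tau+3}\,\eps$ and $4\eps+\tau\eps^2/2$ on $e_\tau$ are concave in $\tau$. Their averages are at most their values at $(T+1)/2$, which proves the first claim.

The matrix $R\Gamma^{-1/2}$ has orthonormal columns. Hence $(RX_s)(RY_s)^\T$ is a best approximation of $RM_sR^\T$ of rank at most $k$. For any $Z$ of rank at most $k$,
\[
\|M-(RX_s)(RY_s)^\T\|_F\le\Delta+\|RM_sR^\T-Z\|_F\le2\Delta+\|M-Z\|_F .\qedhere
\]
\end{proof}

For the common window size $T=10$, the factor $\sqrt{(T+7)/8}$ is below $1.46$, whereas averaging~\eqref{eq:old} gives $5.5$. For LINE both factors equal $1$.

The order $\sqrt T$ cannot be improved. Take $b=1$ and one two-clique block with $\eps^2\le1/T$, so that $\vol(\MG)/d_{\min}=2m$. Put $\bar\rho=\frac1T\sum_{\tau\le T}\rho^\tau$. At least $m^2$ ordered pairs of nodes share both a clique and a supernode. At these entries $M$ equals $\log2$ and $RM_sR^\T$ equals $\log(1+\bar\rho)$, a difference of at least $(1-\bar\rho)/2$. By~\eqref{eq:block}, $1-\rho^\tau\ge\tau\eps^2/3$ for $\tau\le T$, so $1-\bar\rho\ge T\eps^2/6$. Thus
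\[
\|M-RM_sR^\T\|_F\ge\frac{\vol(\MG)}{d_{\min}}\cdot\frac{T\eps^2}{24},
\]
and $T\eps^2$ approaches $\sqrt T\eps$ as $\eps^2\to1/T$.

\subsection{Approximating GCN}
In this subsection all matrices are built from $\tilde A=A+I$. In particular, the summary has adjacency matrix $P\tilde AP^\T$, with no further loops added, and $R=U$. The summary network uses the same weights as the original one:
\[
E_s^{(0)}=R^\T X,\qquad E_s^{(k+1)}=\sigma\bigl(N_sE_s^{(k)}W^{(k)}\bigr).
\]

\begin{theorem}\label{thm:gcn}
Let $\delta=\|N-N_r\|_2\le\eps$. For every graph, partition, feature matrix, choice of weights and $K\ge1$,
\[
\|E^{(K)}-RE_s^{(K)}\|_F\le\sqrt K\,\delta\,\|X\|_F\prod_{k=0}^{K-1}\|W^{(k)}\|_2 .
\]
For every $K$ there is an instance with $\eps>0$, $\|X\|_F=1$ and scalar weights $W^{(k)}=1$ in which the left side is at least $\frac14\sqrt K\,\eps$.
\end{theorem}
\begin{proof}
Put $F^{(k)}=RE_s^{(k)}$. Each row of $R$ has a single nonzero entry, which is positive, so $R\,\sigma(Z)=\sigma(RZ)$. By~\eqref{eq:compress},
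\[
F^{(0)}=\Pi X,\qquad F^{(k+1)}=\sigma\bigl(\Pi NF^{(k)}W^{(k)}\bigr).
\]
Let $a_k=\|E^{(k)}-F^{(k)}\|_F$ and $\ell_k=\|X\|_F\prod_{j<k}\|W^{(j)}\|_2$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, we have $\|E^{(k)}\|_F\le\ell_k$ and $a_1\le\|(N-N_r)XW^{(0)}\|_F\le\delta\ell_1$. For $k\ge1$, write
\[
NE^{(k)}-\Pi NF^{(k)}=\Pi N\bigl(E^{(k)}-F^{(k)}\bigr)+\Pc NE^{(k)} .
\]
The two terms are orthogonal, and $\|\Pc N\|_2=\|\Pc(N-N_r)\|_2\le\delta$. Hence
\[
a_{k+1}^2\le\|W^{(k)}\|_2^2\,\bigl(a_k^2+\delta^2\ell_k^2\bigr),
\]
and induction gives $a_k^2\le k\delta^2\ell_k^2$.

For the lower bound, let $\MG$ consist of two disjoint simple cliques, so that $\tilde A$ is a two-clique block. Choose the partition with $1\le K\eps^2\le1.2$, and let $X=(u+v)/\sqrt2$. This vector is nonnegative, so $\sigma$ acts as the identity in both networks. By~\eqref{eq:block}, the error is
\[
\|(N^K-N_r^K)X\|_F=\frac{\|v-\rho^K(v^\T w)w\|_2}{\sqrt2}\ge\frac{1-\rho^K}{\sqrt2}\ge\frac{1-e^{-1/2}}{\sqrt2}\ge\frac{\sqrt{1.2}}4\ge\frac{\sqrt K\,\eps}{4}.\qedhere
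\]
\end{proof}

Theorem~4 of~\cite{zhou22} states a bound with no factor depending on $K$ beyond the product of weight norms. Its proof substitutes $E_s^{(K-1)}=R^\T E^{(K-1)}$, which discards the error of the earlier layers. The instance above shows that, if only the weights are assumed to be shared, that bound fails for every $K>16$. The correct order in the depth is $\sqrt K$.

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case error of a kernel matrix restored from a summary graph, to within $4\eps$ for all parameters and to within a factor $1+O(\tau^{-1/3})$ uniformly in $\eps$. The error is amplified by at most $\kappa\sqrt\tau+4$ in place of $\tau$, and the constant $\kappa$ is optimal. The same square-root order governs DeepWalk and GCN.

Some questions remain. We have not found the exact value of $C_\tau$ for fixed $\tau\ge2$, or the optimal constants for DeepWalk and GCN. Our embedding results concern the matrix form of DeepWalk and GCNs with shared weights, and it would be useful to extend them to the dynamics of training.

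\end{document}
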